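\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pl}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\simplex}{\Delta_\Y}
\newcommand{\risk}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ones}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vrt}{vert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}

\title{Polyhedral Surrogates Attain the Convex Calibration Dimension\\ up to a Polynomial}
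\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finocchiaro, Frongillo, and Waggoner showed that every discrete loss has a consistent polyhedral surrogate, with prediction dimension about the number of labels. We replace the number of labels by a polynomial in the best dimension that any convex surrogate achieves. If a discrete loss has a calibrated convex surrogate on $\reals^d$, then it has a calibrated polyhedral surrogate of dimension $O(d^{19})$, whatever the numbers of labels and reports. We assume nothing about the target loss, and the given surrogate need not be smooth, be strictly convex, or attain its Bayes risk. Consequently, a linear surrogate regret bound never costs more than a polynomial in dimension, and dimension lower bounds for polyhedral surrogates transfer to all convex surrogates.
\end{abstract}

\section{Introduction}

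A learner facing a discrete prediction task rarely optimizes the target loss itself. It fits an $\reals^d$-valued hypothesis to a convex surrogate loss, and a link function turns each output into a discrete prediction. The surrogate and link should be calibrated, so that the method is consistent. The prediction dimension $d$ should also be small, since it counts the real-valued functions to be learned.

Finocchiaro, Frongillo, and Waggoner~\cite{FFW19} proved that polyhedral surrogates always suffice for the first goal: each discrete loss is embedded by one, and the embedding comes with a calibrated link. For $n$ labels their construction uses $n-1$ dimensions, even when the target has a convex surrogate of far smaller dimension. The difference matters in structured prediction, where $n$ is exponential in the size of the problem. We show that polyhedral surrogates also suffice for the second goal, up to a fixed polynomial.

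\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If a discrete loss $\ell$ has a calibrated convex surrogate $L:\reals^d\to\reals^\Y_+$, then it has a calibrated polyhedral surrogate $M:\reals^{d'}\to\reals^\Y_+$ with $d'\le Cd^{19}$. The surrogate $M$ embeds a discrete loss whose property refines that of $\ell$.
\end{theorem}

Write $d_{\rm cvx}(\ell)$, $d_{\rm lin}(\ell)$, and $d_{\rm poly}(\ell)$ for the least dimension of, respectively, a calibrated convex surrogate, a convex surrogate with a linear regret bound, and a calibrated polyhedral surrogate. Since calibrated polyhedral surrogates have linear regret bounds~\cite{FW21}, the three are polynomially equivalent.

\begin{corollary}\label{cor:main}
Every discrete loss satisfies $d_{\rm cvx}(\ell)\le d_{\rm lin}(\ell)\le d_{\rm poly}(\ell)\le C\,d_{\rm cvx}(\ell)^{19}$.
\end{corollary}

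One cannot simply approximate $L$ by a polyhedral loss. Calibration requires the surrogate to reproduce the decision boundaries of $\ell$ exactly, and an arbitrarily small error can move them. Near the boundary of the simplex the difficulty is worse, as a small error on likely labels can override the unlikely labels that decide the optimal report.

Our starting point is that calibration does leave room in one direction. For each distribution, all sufficiently good surrogate reports link correctly, so the Bayes risk can be raised slightly there. We call a polyhedral loss that does so safely a \emph{cut}. In \S~\ref{sec:assembly} we combine many cuts into one polyhedral surrogate, whose dimension depends on the number of rounds in which the cuts are chosen and not on the number of cuts. In \S~\ref{sec:clearing} we show that $O(d^3)$ rounds exhaust the simplex.

Two limitations should be noted. The surrogate $M$ embeds a refinement of $\ell$, so we make no claim about the dimension needed to embed $\ell$ itself. Also, the proof uses compactness, and bounds neither the number of affine pieces of $M$ nor the constant in its regret bound. We have not optimized the exponent.

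\paragraph{Related works.}
The question of how polyhedral and general convex prediction dimensions compare is raised in~\cite{FFW19} and again in the journal version~\cite{FFW24}. The closest result we know is for $d=1$: a calibrated convex surrogate on the line yields a polyhedral one on the line~\cite{FFW20}. We know of no published bound on $d_{\rm poly}$ in terms of $d_{\rm cvx}$ alone once $d_{\rm cvx}\ge2$.

Ramaswamy and Agarwal~\cite{RA16} introduced the convex calibration dimension and bounded it by the affine dimension of the loss matrix. (They allow any convex domain; we follow~\cite{FFW19} in defining surrogates on all of $\reals^d$.) Cao et al.~\cite{CBFA25} obtain linear regret bounds, with smooth surrogates, in the dimension of a low-rank decomposition of that matrix. Rank can greatly exceed $d_{\rm cvx}$, however: absolute loss on $\{1,\dots,n\}$ has full rank and a one-dimensional surrogate. Other work treats particular targets, such as abstention~\cite{RTA18} and the $F_1$ and Jaccard losses~\cite{Z26a,Z26b}, or gives calibration criteria for differentiable surrogates~\cite{KTKF25}.

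Several of our tools are borrowed. Lemma~\ref{lem:basic} adapts the subgradient argument behind the lower bounds of~\cite{RA16,FFW21}. Lemma~\ref{lem:design} uses the log-determinant argument of Kiefer and Wolfowitz~\cite{KW60}. We also use the paraboloid lifting of Voronoi diagrams~\cite{A87}, Asplund's convex function~\cite{A69}, and the colored covers of dimension theory.

\section{Setting}

\subsection{Notation and Losses}

Let $\Y$ be a finite label set and $\simplex$ its probability simplex. Open subsets of $\simplex$ are relatively open. For $q\in\reals^\Y_+$ put $|q|=\sum_yq_y$, and $\bar q=q/|q|$ if $q\ne0$. Inequalities and maxima of vectors are coordinatewise.

A \emph{loss} is a map $J:X\to\reals^\Y$. It is convex, or polyhedral (a maximum of finitely many affine functions), if each coordinate is. Its \emph{Bayes risk} $\risk J(q)=\inf_x\ip q{J(x)}$ is concave and homogeneous on $\reals^\Y_+$, hence superadditive. A \emph{discrete loss} is a loss $\ell:\R\to\reals^\Y_+$ with $\R$ finite. A \emph{surrogate} is a nonnegative loss on a Euclidean space. Our auxiliary losses have compact convex domains and may be negative.

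We use the minimax theorem in the following form. Suppose that each $J(\cdot)_y$ is the maximum of a compact family of continuous convex functions on a compact convex set, and that $x$ minimizes $\ip qJ$. Then each mass $q_y$ can be distributed among the functions attaining the maximum at $x$, in such a way that $x$ minimizes the resulting mixture. We call this \emph{splitting $q$ at $x$}.

\subsection{Elicitation and Calibration}

The property of $\ell$ is $\gamma(q)=\argmin_r\ip q{\ell(r)}$. Note that $\gamma(q')\subseteq\gamma(q)$ for all $q'$ near $q$. Given a surrogate $L$, call a sequence $(u_m)$ \emph{minimizing for $q$} if $\ip q{L(u_m)}\to\risk L(q)$.

\begin{definition}
A surrogate $L$ and link $\psi:\reals^d\to\R$ are \emph{calibrated} for $\ell$ if, for every $q\in\simplex$, every minimizing sequence for $q$ eventually has $\psi(u_m)\in\gamma(q)$. They \emph{indirectly elicit} $\gamma$ if $\psi(u)\in\gamma(q)$ whenever $u$ minimizes $\ip qL$.
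\end{definition}

A polyhedral surrogate \emph{embeds} a discrete loss exactly when their Bayes risks agree~\cite[Proposition 2]{FFW19}. One property \emph{refines} another if each level set $\{q:r\in\gamma(q)\}$ of the first lies in a level set of the second. We rely on the following known results.

\begin{theorem}[{\cite[\S~7]{FFW19}, \cite[Theorem 1]{FW21}}]\label{thm:known}
Suppose a polyhedral surrogate $M$ indirectly elicits $\gamma$. Then $M$ embeds a discrete loss whose property refines $\gamma$, and $M$ has a calibrated link $\psi'$. For some $c\ge0$, this link satisfies the linear regret bound $\ip q{\ell(\psi'(u))}-\risk\ell(q)\le c\,(\ip q{M(u)}-\risk M(q))$ for all $q$ and $u$.
\end{theorem}

From now on, fix $\ell$ and a calibrated pair $(L,\psi)$ with $L:\reals^d\to\reals^\Y_+$ convex and $d\ge1$. Write $H=\risk L$.

We may assume that every report is uniquely optimal somewhere. Indeed, each level set of $\gamma$ lies in a full-dimensional one~\cite[Lemma 3]{FFW19}, so we can keep one report for each full-dimensional level set and redirect $\psi$ accordingly.

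The function $H$ is continuous on $\simplex$, since it is upper semicontinuous and concave on a polytope~\cite[Theorem 10.2]{R70}. Three consequences will be used repeatedly.
\begin{itemize}
\item[(F1)] For each $\zeta>0$ there is a polyhedral $\hat L\ge L$ on a cube in $\reals^d$ with $\risk{\hat L}\le H+\zeta$ on $\simplex$. This follows from Dini's theorem and uniform approximation on the cube.
\item[(F2)] If $q_m\to q$ and $\ip{q_m}{L(u_m)}-H(q_m)\to0$, then $(u_m)$ is minimizing for $q$. Indeed, $L\ge0$ and $q\le(1+o(1))q_m$.
\item[(F3)] If $r\in\gamma(q)$, some minimizing sequence for $q$ has $\psi(u_m)=r$ throughout. To see this, apply (F2) to $q_m=(1-1/m)q+q'/m$, where $\gamma(q')=\{r\}$.
\end{itemize}

\subsection{Probes and Cuts}

Our construction has two kinds of components. A probe gives approximate information about the distribution, and a cut gives exact guarantees on part of the simplex.

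\begin{definition}[Probe]
A \emph{probe} of dimension $k$ is a map $\pi(q)=\argmin_{x\in X}\ip q{J(x)}$ on $\simplex$, where $X\subseteq\reals^k$ is compact and convex and each $J(\cdot)_y$ is Lipschitz and strongly convex. Its \emph{fibers} are the sets $\pi^{-1}(x)$.
\end{definition}

Probes are continuous, and a tuple of probes is a probe whose dimension is the sum of theirs. We may replace $X$ by any cube containing it, even of higher dimension. To do so, write $J=J^0+\kappa\|\cdot\|^2\ones$ with $J^0$ convex, extend $J^0$ as a Lipschitz convex loss, and add a large multiple of $\dist(\cdot,X)$. We may also rescale $J$ to take values in $[0,1]$.

Call a finite family of sets \emph{$c$-colored} if it is divided into at most $c$ subfamilies, each consisting of pairwise disjoint sets.

\begin{lemma}\label{lem:cover}
Let $\pi$ be a probe of dimension $k$ and let $Q\subseteq\simplex$ be compact. Suppose each fiber meeting $Q$ lies in a member of a family $\mathcal U$ of open sets. Then $\pi(Q)$ is the union of a $(k+1)$-colored family of compact sets $X_a$, with each $\pi^{-1}(X_a)$ contained in some $U_a\in\mathcal U$.
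\end{lemma}
\begin{proof}
The open sets $\reals^k\setminus\pi(\simplex\setminus U)$, $U\in\mathcal U$, cover $\pi(Q)$. Finely triangulate a cube containing $\pi(Q)$. For each simplex, take the closed star of its barycenter in the second barycentric subdivision, intersect it with $\pi(Q)$, and color it by the dimension of the simplex.
\end{proof}

All cuts will be defined on the polytope
\[
\Omega=\{(\lambda,w,u)\in[0,1]\times\reals^{2d}\times\reals^d:\ \|w\|_\infty\le\lambda,\ \|u\|_\infty\le1-\lambda\}.
\]

\begin{definition}[Cut]\label{def:cut}
Let $Z\subseteq\simplex$ be compact and $U\subseteq\simplex$ open. The pair $(Z,U)$ \emph{admits cuts} if there is $\epsilon>0$ such that, for every $\delta>0$, some polyhedral loss $A$ on $\Omega$ satisfies the following.
\begin{enumerate}
\item[(i)] $\risk A\le H+\delta$ on $\simplex$, and $\risk A>H$ on $Z$.
\item[(ii)] If $q\in U$, $w$ minimizes $\ip qA$, and $L(u)_y\le A(w)_y+\epsilon$ for all $y\in\supp q$, then $\psi(u)\in\gamma(q)$.
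\end{enumerate}
\end{definition}

This condition persists when $Z$ or $U$ shrinks. As an example, take logistic loss with the sign link for binary classification. Let $Z$ consist of the point mass on $+1$, and let $U=\{q_{+1}>1/2\}$. With $\epsilon=1/4$, the constant loss equal to $\min(\delta,1/4)$ on label $+1$ and to $-1$ on the other label is a cut, because a logistic loss of at most $1/2$ on $+1$ forces $u>0$.

\begin{definition}[Removable, clearable]
A set $Z$ is \emph{$D$-removable} if it is a finite union of compact sets $Z_a$, and there are a probe $\pi$ of dimension at most $D$ and open sets $U_a\supseteq\pi^{-1}(\pi(Z_a))$, such that each $(Z_a,U_a)$ admits cuts and the sets $\pi(Z_a)$ are $D$-colored.

Only the empty set is \emph{$(0,D)$-clearable}. A compact set $K$ is \emph{$(T+1,D)$-clearable} if there is a $D$-removable $Z\subseteq K$ such that every compact subset of $K\setminus Z$ is $(T,D)$-clearable.
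\end{definition}

Clearability is preserved when $T$ or $D$ increases. It also composes in series and in parallel, as we prove in Appendix~\ref{app:probes}.

\begin{lemma}\label{lem:compose}
(a) Let $Q\subseteq K$ be compact. If $Q$ is $(T,D)$-clearable and every compact subset of $K\setminus Q$ is $(T',D)$-clearable, then $K$ is $(T+T',D)$-clearable.

(b) Let $\rho$ be a probe of dimension $k$. If the sets $Q_a$ are $(T,D)$-clearable and their images $\rho(Q_a)$ are $c$-colored, then $\bigcup_aQ_a$ is $(T,2c(k+D))$-clearable.
\end{lemma}

\section{Polyhedral Surrogates from Cuts}\label{sec:assembly}

This section reduces Theorem~\ref{thm:main} to a statement about clearability.

\begin{theorem}\label{thm:assembly}
If $\simplex$ is $(T,D)$-clearable and $D\ge d$, then some polyhedral surrogate of dimension $O(T^3D^2)$ indirectly elicits $\gamma$.
\end{theorem}

The surrogate will be a weighted sum of $T+1$ stages. Each stage is the maximum of an approximation of $L$ and the cuts of earlier levels. At an optimum, the distribution splits into parts carried by the cuts and a \emph{remainder} carried by the approximation. Stage $k$ probes its remainder, and uses the result to switch on at most one level-$k$ cut of each color in the later stages. Cuts of the same color can therefore share variables. In the last stage the remainder vanishes, and Definition~\ref{def:cut}(ii) applies to every part.

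\subsection{The Construction}

\paragraph{Levels.}
Let $K_1=\simplex$. For $k=1,\dots,T$, the set $K_k$ will be $(T-k+1,D)$-clearable. Take the removable set this provides, with probe $\pi_k$ and pairs $(Z_a,U_a)$, $a\in I_k$, where each $Z_a$ is nonempty. We say such $a$ has \emph{level} $k$, and put $X_a=\pi_k(Z_a)$. Let the loss $J_k$ of $\pi_k$ be defined on a cube, with values in $[0,1]$. Make the following choices in order.
\begin{enumerate}
\item Choose $\epsilon_k>0$ that works in Definition~\ref{def:cut} for all $a\in I_k$. Choose $\eta_k>0$ so that the closed $6\eta_k$-neighborhoods of the $X_a$ are disjoint within each color and have preimages under $\pi_k$ inside the respective $U_a$.
\item Choose $\tau_k>0$, and put $\Theta_k(x)=\sum_{l\le k}\tau_lJ_l(x_l)$ and $H_k=H+\risk{\Theta_k}$.
\item Using strong convexity, choose $\delta_k>0$ so that, for $q\in\simplex$, the inequality $\ip q{\Theta_k(x)}\le\risk{\Theta_k}(q)+5\delta_k$ implies
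\begin{equation}\label{eq:close}
\|x_k-\pi_k(q)\|\le\eta_k/4,\qquad
\|\Theta_k(x)-\Theta_k(\pi_1(q),\dots,\pi_k(q))\|_\infty\le\epsilon_k/3.
\end{equation}
\item Choose cuts $A_a$ for $\delta=\delta_k$, and $\omega_k\in(0,\delta_k]$ with $\risk{A_a}>H+\omega_k$ on each $Z_a$.
\end{enumerate}
In steps 2 and 3 we also require $\tau_k,4\delta_k\le\omega_l/(4T)$ for all $l<k$. The open set
\[
O_k=\bigcup_{a\in I_k}\{q:\ \dist(\pi_k(q),X_a)<\eta_k,\ \ \risk{A_a}(q)>H(q)+\omega_k\}
\]
contains every $Z_a$, so we may continue with $K_{k+1}=K_k\setminus O_k$. As $K_{T+1}=\emptyset$, the sets $O_k$ cover $\simplex$.

Finally, choose $\zeta>0$ with $\zeta\le\min(\omega_k/4,\epsilon_k/3)$ for all $k$. Then
\begin{equation}\label{eq:budget}
\sum_{l>k}(\tau_l+4\delta_l)+2\zeta\le\omega_k\le\delta_k.
\end{equation}
Take $\hat L$ from (F1), and polyhedral $\hat\Theta_k$ with $\Theta_k\le\hat\Theta_k\le\Theta_k+\zeta\ones$.

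\paragraph{Switches.}
Fix a level $k$. Let $\V$ be a finite $\eta_k$-net of the domain of $J_k$, and let $\V_a$ consist of its points within $3\eta_k$ of $X_a$. Define the polyhedral function
\[
h(v)=\max_{e\in\V}\bigl(2\ip ev-\|e\|^2\bigr)=\|v\|^2-\dist(v,\V)^2,
\]
and define $h_a$ in the same way from $\V_a$. On the polytope $\{(v,s):h(v)\le s\le\max h\}$, with $v$ in the domain of $J_k$, put $\lambda_a(v,s)=B(s-h_a(v))\ge0$. If $\dist(v,X_a)\ge5\eta_k$, then $\lambda_a\ge3B\eta_k^2$. For a large constant $B$ we therefore have:
\begin{itemize}
\item[(S1)] If $\dist(v,X_a)\ge5\eta_k$, then $\lambda_a$ exceeds every value of $A_a+\hat\Theta_k$. If $\dist(v,X_a)\le2\eta_k$ and $s=h(v)$, then $\lambda_a=0$.
\end{itemize}
Write $J_k=J^0+\kappa\|\cdot\|^2\ones$ with $J^0$ convex and $\kappa>0$. Let $S_k(v,s)=\hat J^0(v)+\kappa s\ones$, where $\hat J^0$ is a polyhedral approximation of $J^0$. This loss increases linearly in $s$. If $\V$ and $\hat J^0$ are fine enough, $S_k(v,h(v))$ is uniformly as close to $J_k(v)$ as we wish. Rescale $S_k$ to take values in $[0,1]$. By strong convexity, there is $\beta_k>0$ such that:
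\begin{itemize}
\item[(S2)] If $q\in\simplex$ and $(v,s)$ minimizes $\ip q{S_k}-\sum_ac_a\lambda_a$, where $c_a\ge0$ and $\sum_ac_a\le\beta_k$, then $s=h(v)$ and $\|v-\pi_k(q)\|\le\eta_k/2$.
\end{itemize}

\begin{construction}\label{con:main}
Stage $i\in\{1,\dots,T+1\}$ consists of the pieces
\begin{align*}
f^i_a&=A_a(w^{i,k,j})+\hat\Theta_k(x^{i,k,j})-\lambda_a(v_k,s_k)\ones
&&\text{for $a$ of level $k<i$ and color $j$,}\\
f^i_*&=\hat L(u^i)+\hat\Theta_i(x^i)+\delta_i\bigl(3\cdot\ones+S_i(v_i,s_i)\bigr).
\end{align*}
For $i=T+1$, use $\hat\Theta_T$ in $f^i_*$ and omit the last term. Choose positive weights with $5\sum_{i>k}N_i\le\beta_k\delta_kN_k$ for all $k\le T$, and define
\[
M=\sum_{i=1}^{T+1}N_i\max\bigl(f^i_*,\ \max_af^i_a\bigr).
\]
\end{construction}

The loss $M$ is polyhedral on a product of polytopes. Each stage has at most $TD+1$ blocks of $O(TD)$ variables, and the switches add at most $T(D+1)$ variables. The dimension is thus $O(T^3D^2)$.

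\subsection{Indirect Elicitation}

\begin{proof}[Proof of Theorem~\ref{thm:assembly}]
Fix $p\in\simplex$ and a minimizer of $\ip pM$. We will show that $\psi(u^{T+1})\in\gamma(p)$. This suffices, because $M$ extends to a polyhedral surrogate with the same minimizers: add a large multiple of the $\ell_\infty$ distance to its domain, and a constant.

\emph{Splitting.}
Let $z^i\ge0$ be the value of the maximum in stage $i$. Splitting $p$ in all stages gives $p=b^i+\sum_aq^i_a$, where each part is supported on labels at which its piece equals $z^i$, and our minimizer also minimizes
\begin{equation}\label{eq:lagr}
\sum_iN_i\Bigl(\ip{b^i}{f^i_*}+\sum_a\ip{q^i_a}{f^i_a}\Bigr).
\end{equation}
Let $a$ have level $k$. By (S1), $q^i_a\ne0$ implies $\dist(v_k,X_a)<5\eta_k$, which holds for at most one $a$ of each color. Hence $w^{i,k,j}$ and $x^{i,k,j}$ are optimal for the single part $q^i_a$. Put $F_a(q)=\risk{A_a}(q)+\risk{\hat\Theta_k}(q)-\lambda_a(v_k,s_k)|q|$. For all $i>k$ and $q\ge0$,
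\begin{equation}\label{eq:cut}
\ip q{z^i}\ge F_a(q),\qquad\text{with equality for }q=q^i_a.
\end{equation}
Similarly, $u^i$ and $x^i$ are optimal for $b^i$. Together with~\eqref{eq:budget}, these facts give the following for $i>k$:
\begin{align}
\ip{q^i_a}{z^i}&\le H_k(q^i_a)+2\delta_k|q^i_a|\quad\text{if $a$ has level at least $k$},\label{eq:parts}\\
\ip{b^i}{z^i}&\le H_k(b^i)+\omega_k|b^i|,\label{eq:rem}\\
\ip q{z^i}&\ge H(q)+\ip q{\Theta_k(x^i)}\ge H_k(q)\quad\text{for all }q\ge0.\label{eq:dom}
\end{align}
Here $\Theta_k(x^i)$ uses the first $k$ blocks of $x^i$. In stage $k$ itself,
\begin{equation}\label{eq:own}
\ip{b^k}{z^k}\le H_k(b^k)+5\delta_k|b^k|,\qquad
\ip q{z^k}\ge H_k(q)+3\delta_k|q|\quad\text{for all }q\ge0.
\end{equation}

\emph{Comparing stages.}
Fix $k<i$, and let $\hat b$ be the sum of $b^i$ and the parts $q^i_a$ of level at least $k$. Both $p-b^k$ and $p-\hat b$ are sums of parts of level below $k$, in stages $k$ and $i$ respectively. So~\eqref{eq:cut} gives
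\[
\ip{p-b^k}{z^k-z^i}\le0\le\ip{p-\hat b}{z^k-z^i},
\]
and hence $\ip{\hat b}{z^k-z^i}\le\ip{b^k}{z^k-z^i}$. By~\eqref{eq:parts}, \eqref{eq:rem}, and superadditivity, $\ip{\hat b}{z^i}\le H_k(\hat b)+2\delta_k|\hat b|$. Now~\eqref{eq:own} yields
\begin{equation}\label{eq:compare}
\delta_k|\hat b|+\bigl(\ip{b^k}{z^i}-H_k(b^k)\bigr)\le5\delta_k|b^k|.
\end{equation}
Both terms on the left are nonnegative. In particular $|\hat b|\le5|b^k|$.

\emph{The switches are set correctly.}
Let $q\ne0$ be either $b^{T+1}$ or a part $q^{T+1}_a$ of level at least $k$. We claim that
\begin{equation}\label{eq:switch}
s_k=h(v_k)\qquad\text{and}\qquad\|v_k-\pi_k(\bar q)\|\le\eta_k.
\end{equation}
By~\eqref{eq:compare}, $b^k\ne0$. By~\eqref{eq:lagr}, the pair $(v_k,s_k)$ minimizes
\[
N_k\delta_k\ip{b^k}{S_k}-\sum_{i>k}N_i\sum_{a\in I_k}|q^i_a|\lambda_a.
\]
Since $\sum_{a\in I_k}|q^i_a|\le5|b^k|$, the choice of weights lets us apply (S2). Thus $s_k=h(v_k)$ and $\|v_k-\pi_k(\bar b^k)\|\le\eta_k/2$. Moreover, \eqref{eq:parts}--\eqref{eq:dom} and~\eqref{eq:compare} show that $x^{T+1}$ satisfies the hypothesis of~\eqref{eq:close} for both $\bar q$ and $\bar b^k$. Hence $\|\pi_k(\bar q)-\pi_k(\bar b^k)\|\le\eta_k/2$, which proves the claim.

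\emph{The last remainder vanishes.}
Suppose $b=b^{T+1}\ne0$. Then $\bar b\in O_k$ for some $k$, witnessed by some $a\in I_k$. By~\eqref{eq:switch} and (S1), $\lambda_a=0$. So~\eqref{eq:cut} gives $\ip{\bar b}{z^{T+1}}>H_k(\bar b)+\omega_k$, contradicting~\eqref{eq:rem}.

\emph{Every part links correctly.}
Let $q=q^{T+1}_a\ne0$, where $a$ has level $k$ and color $j$. We have $\dist(v_k,X_a)<5\eta_k$, so $\bar q\in U_a$ by~\eqref{eq:switch}. On $\supp q$,
\[
L(u^{T+1})+\Theta_k(x^{T+1})\le z^{T+1}\le A_a(w^{T+1,k,j})+\Theta_k(x^{T+1,k,j})+\zeta\ones.
\]
Both $x^{T+1}$ and $x^{T+1,k,j}$ satisfy the hypothesis of~\eqref{eq:close} for $\bar q$. Therefore $L(u^{T+1})\le A_a(w^{T+1,k,j})+\epsilon_k\ones$ on $\supp q$, and Definition~\ref{def:cut}(ii) gives $\psi(u^{T+1})\in\gamma(q)$. The report $\psi(u^{T+1})$ is optimal for each part, so it is optimal for their sum $p$.
\end{proof}

\section{Clearing the Simplex}\label{sec:clearing}

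We now supply the cuts.

\begin{theorem}\label{thm:clear}
The simplex $\simplex$ is $(O(d^3),O(d^5))$-clearable, with absolute implied constants.
\end{theorem}

Theorem~\ref{thm:main} and Corollary~\ref{cor:main} follow at once from Theorems~\ref{thm:known}, \ref{thm:assembly}, and~\ref{thm:clear}.

The proof works with the affine minorants of $L$ that certify its Bayes risk. Where these certificates have constant rank, we find coordinates, called a chart, in which ties between target reports are exactly linear. Within a chart we construct cuts so that any certificate they miss reveals a new direction orthogonal to all ties. There are at most $d$ such directions.

\subsection{Certificates}

A \emph{plane} $\alpha$ consists of a label $y_\alpha$ and an affine function $g_\alpha\le L(\cdot)_{y_\alpha}$. Put $\gap_\alpha(u)=L(u)_{y_\alpha}-g_\alpha(u)$. A \emph{family} $\T$ is a compact metric space that continuously parametrizes planes, possibly with repetition. We drop the subscript $\alpha$ inside integrals.

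A finite Borel measure $\mu$ on $\T$ has a label marginal $p(\mu)\in\reals^\Y_+$. It is \emph{balanced} if $\int\nabla g\,d\mu=0$. In that case $\int g\,d\mu$ is a constant function, at most $H(p(\mu))$. If equality holds, $\mu$ is a \emph{certificate} for $p(\mu)$. Since $\ip{p(\mu)}{L(u)}=\int g\,d\mu+\int\gap(u)\,d\mu$, we have:
\begin{itemize}
\item[(F4)] A balanced $\mu$ satisfies $\int\gap(u_m)\,d\mu\to0$ if and only if $\mu$ is a certificate and $(u_m)$ is minimizing for $p(\mu)$.
\end{itemize}
The certificates on $\T$ with marginal in a given compact set form a weakly compact set.

For continuous $G:\T\to\reals^k$, let $\Sigma_G(\mu)=\int GG^\top d\mu$. Its range $\spn_G(\mu)$ is the span of $G$ on $\supp\mu$. Each $x$ in this range has a bounded representation
\begin{equation}\label{eq:density}
x=\int cG\,d\mu,\qquad c=\ip G{\Sigma_G(\mu)^+x},\qquad\int c^2d\mu=\ip x{\Sigma_G(\mu)^+x},
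\end{equation}
where $+$ denotes the pseudoinverse. The \emph{rank} of $\mu$ is $\dim\spn_{\nabla g}(\mu)$. It is lower semicontinuous in $\mu$.

\begin{lemma}\label{lem:basic}
Let $\mu$ be a certificate for $q\in\simplex$, and let $r,r'\in\gamma(q)$. If $c$ is bounded and $\int c\nabla g\,d\mu=0$, then $\int c\,(\ell(r)_y-\ell(r')_y)\,d\mu=0$.
\end{lemma}
\begin{proof}
For small $t>0$ the measures $(1\pm tc)\mu$ are positive and balanced. Let $q_\pm$ be their marginals. By (F4), a minimizing sequence for $q$ is minimizing for both, so by calibration some report is optimal for both. As $q=(q_++q_-)/2$, it follows that $\gamma(q)=\gamma(q_+)\cap\gamma(q_-)$. Hence $\ip{q_+-q}{\ell(r)-\ell(r')}=0$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $\C$ be a compact set of certificates, all of the same rank. There is $C_\C>0$ such that, whenever $\mu\in\C$ and $G$ is a linear function of $\nabla g$ on $\supp\mu$, every subspace $V$ satisfies
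\[
\max_{\alpha\in\supp\mu}\dist(G_\alpha,V)^2\le C_\C\int\dist(G,V)^2d\mu.
\]
\end{lemma}
\begin{proof}
The nonzero eigenvalues of $\Sigma_{\nabla g}(\mu)$ are bounded away from zero on $\C$. By~\eqref{eq:density}, each $\alpha\in\supp\mu$ has $\nabla g_\alpha=\int c\nabla g\,d\mu$ with $\int c^2d\mu\le C_\C$. Then $G_\alpha=\int cG\,d\mu$, and Cauchy--Schwarz gives the bound.
\end{proof}

The next lemma provides probes along whose fibers the span of the certificates is asymptotically constant. Its proof, in Appendix~\ref{app:probes}, does not use calibration.

\begin{lemma}\label{lem:design}
Let $\T$ be a family, $G:\T\to\reals^k$ continuous with $k\le2d$, and $\rho$ a probe. There are probes $\pi^m=(\rho,\sigma^m)$, with $\sigma^m$ of dimension $O(d^2)$, that have the following property. For infinitely many $m$, let $\mu_m$ be a certificate on $\T$ of mass one, and let $F_m$ be the fiber of $\pi^m$ through $p(\mu_m)$. Then along a subsequence $\mu_m\to\mu$, the $F_m$ converge in Hausdorff distance to a compact set $\Lambda$, and there is a subspace $V\subseteq\reals^k$ such that:
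\begin{enumerate}
\item[(a)] $\Lambda$ lies in the fiber of $\rho$ through $p(\mu)$, and one sequence is minimizing for all $q\in\Lambda$;
\item[(b)] each $q\in\Lambda$ has a certificate $\mu_q$ on $\T$ with $\spn_G(\mu_q)=V$;
\item[(c)] $\int\dist(G,V)^2d\nu\to0$ uniformly over certificates $\nu$ on $\T$ with $p(\nu)\in F_m$. In particular, $\spn_G(\mu)\subseteq V$.
\end{enumerate}
\end{lemma}

Minimizing sequences may escape to infinity, so we work on sets where they are bounded in the directions that matter. Write $\Pi_E$ for the orthogonal projection onto $E$.

\begin{definition}[Tame]\label{def:tame}
A compact $Q\subseteq\simplex$ is \emph{tame} if there are a subspace $E\subseteq\reals^d$, a compact set $\Pl$ of planes with gradients in $E$, a probe $\rho$ of dimension $O(d^2)$, an open set $U^*\supseteq\rho^{-1}(\rho(Q))$, and $R>0$, such that each $q\in Q$ has a certificate on $\Pl$ and
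\[
q\in U^*,\quad\ip q{L(u)}\le H(q)+1\quad\Longrightarrow\quad\|\Pi_Eu\|\le R.
\]
\end{definition}

If every $L(\cdot)_y$ has bounded sublevel sets, then $\simplex$ itself is tame with $E=\reals^d$. Appendix~\ref{app:tame} reduces the general case to tame sets as follows.

\begin{lemma}\label{lem:tame}
If every tame set is $(T,D)$-clearable, then $\simplex$ is $((d+1)T,\,O(D+d^2))$-clearable.
\end{lemma}

For the rest of this section, fix a tame set $Q$ and the objects of Definition~\ref{def:tame}. The \emph{rank} of $q\in Q$ is the least rank of a certificate for $q$ on $\Pl$. By compactness it is lower semicontinuous.

\subsection{Charts}

\begin{definition}[Chart]
A \emph{chart} on an open set $U\subseteq U^*$ consists of a map $\varphi:\R\to\reals^d$ and a family $\T$. The family is a disjoint union of finitely many compact subsets of $\Pl$, each assigned a vector $\theta\in\reals^d$, its \emph{type}. We require the following. If $(u_m)$ is minimizing for $q\in U$, with $\psi(u_m)=r$ throughout, and $\alpha\in\T$ has $\gap_\alpha(u_m)\to0$, then
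\begin{equation}\label{eq:chart}
\ell(r)_{y_\alpha}-\ell(r')_{y_\alpha}\le\ip{\theta_\alpha}{\varphi(r)-\varphi(r')}\qquad\text{for all }r'\in\gamma(q).
\end{equation}
\end{definition}

A type thus acts as an exact subgradient of the target loss in the coordinates $\varphi$. Finitely many types serve a continuum of planes.

\begin{lemma}\label{lem:chart}
Let $Q'\subseteq Q$ be compact, with all points of rank $j$. There is a probe of dimension $O(d^2)$ such that each of its fibers meeting $Q'$ lies in the domain $U$ of a chart for which every $q\in Q'\cap U$ has a certificate of rank $j$ on $\T$.
\end{lemma}
\begin{proof}
Let $\C$ be the compact set of certificates on $\Pl$ of rank at most $j$ with marginal in $Q'$. All have rank exactly $j$. Take the probes $\pi^m$ of Lemma~\ref{lem:design} for $\Pl$, $G=\nabla g$, and $\rho$. Suppose each has a fiber $F_m$ meeting $Q'$ for which the conclusion fails. Choose $\mu_m\in\C$ with marginal in $F_m$, and obtain $\Lambda\subseteq U^*$, $V$, and the certificates $\mu_q$. We build a chart around $\Lambda$.

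\emph{The map $\varphi$.}
Some report $r_0$ is linked infinitely often along the common minimizing sequence, so $r_0\in\gamma(q)$ for all $q\in\Lambda$. We claim that for each $r$ there is $\varphi(r)$ with
\begin{equation}\label{eq:phi}
\ip{\nabla g}{\varphi(r)}=\ell(r)_y-\ell(r_0)_y\quad\text{on }\supp\mu_q,\text{ for all $q\in\Lambda$ with $r\in\gamma(q)$.}
\end{equation}
These are linear equations in finitely many unknowns, so it is enough to solve them for finitely many $q$. The average $\nu$ of the corresponding $\mu_q$ is a certificate by (F4), and $r,r_0\in\gamma(p(\nu))$. Project the function $\ell(r)_y-\ell(r_0)_y$ onto the coordinates of $\nabla g$ in $L^2(\nu)$, and let $c$ be the residual. Lemma~\ref{lem:basic} gives $\int c^2d\nu=0$. Since $c$ is continuous, it vanishes on $\supp\nu$, which proves the claim.

\emph{The types.}
Fix $\alpha\in\Pl$ with $\nabla g_\alpha\in V$. We claim that the type $\nabla g_\alpha$ meets the chart requirement for all planes in $\Pl$ near $\alpha$ and all distributions near $\Lambda$.

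If not, then after passing to a subsequence we have $q_m\to q\in\Lambda$, planes $\alpha_m\to\alpha$, points $u_m$, and fixed reports $r=\psi(u_m)$ and $r'\in\gamma(q_m)$, such that
\[
\ip{q_m}{L(u_m)}-H(q_m)\to0,\qquad\gap_{\alpha_m}(u_m)\to0,
\]
and~\eqref{eq:chart} fails for the type $\nabla g_\alpha$. By (F2), $(u_m)$ is minimizing for $q$, so $r,r'\in\gamma(q)$. As $\Pi_Eu_m$ is bounded, $\gap_\alpha(u_m)\to0$ as well.

Use~\eqref{eq:density} to write $\nabla g_\alpha=\int c\nabla g\,d\mu_q$. Let $\nu$ be the unit mass at $\alpha$ plus $(\|c\|_\infty-c)\mu_q$. This measure is balanced, and $\int\gap(u_m)\,d\nu\to0$. By (F4) and calibration, $r\in\gamma(p(\nu))$. With~\eqref{eq:phi}, this gives
\[
0\ge\ip{p(\nu)}{\ell(r)-\ell(r')}=\ell(r)_{y_\alpha}-\ell(r')_{y_\alpha}-\ip{\nabla g_\alpha}{\varphi(r)-\varphi(r')},
\]
a contradiction.

\emph{Conclusion.}
Cover the compact set $\{\alpha\in\Pl:\nabla g_\alpha\in V\}$ by the interiors of finitely many closed neighborhoods from the last claim. Their disjoint union $\T$ gives a chart on some $U\supseteq\Lambda$. For some $\eta>0$, it contains a copy of every plane of $\Pl$ with $\dist(\nabla g,V)\le\eta$.

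Delete from $U$ the compact set of marginals of those $\nu\in\C$ with $C_\C\int\dist(\nabla g,V)^2d\nu\ge\eta^2$. By Lemma~\ref{lem:sup}, every $\nu\in\C$ with marginal in what remains lifts to $\T$. By Lemma~\ref{lem:design}(c), what remains contains $F_m$ for large $m$. This contradicts the choice of $F_m$.
\end{proof}

\subsection{Cuts within a Chart}

Fix a chart on $U$, and let $G=(\nabla g,\theta)\in\reals^{2d}$. For $F\subseteq\simplex$ and a measure $\mu$ on $\T$, define the subspaces
\begin{align*}
\Xi(F)&=\{\xi\in\reals^d:\ \xi\perp\varphi(r)-\varphi(r')\text{ for all }q\in F\text{ and }r,r'\in\gamma(q)\},\\
\vrt(\mu)&=\{\xi\in\reals^d:\ (0,\xi)\in\spn_G(\mu)\}.
\end{align*}
The first consists of the directions orthogonal to all ties in $F$. The second measures how far the types are from being a linear function of the gradients.

\begin{lemma}\label{lem:vert}
If $\mu$ is a certificate on $\T$ for $q\in U$, then $\vrt(\mu)\subseteq\Xi(\{q\})$.
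\end{lemma}
\begin{proof}
Let $r,r'\in\gamma(q)$, and use (F3) to take a minimizing sequence linked to $r$. Along a subsequence, $\Pi_Eu_m$ converges, as does $L(u_m)_y$ for each $y\in\supp q$. So $\gap(u_m)$ converges uniformly on $\supp\mu$ to a continuous function, which is zero by (F4). Thus~\eqref{eq:chart} holds on $\supp\mu$. Exchanging $r$ and $r'$ shows that it holds with equality. For $\xi\in\vrt(\mu)$, write $(0,\xi)=\int cG\,d\mu$ as in~\eqref{eq:density}. Lemma~\ref{lem:basic} now gives $\ip\xi{\varphi(r)-\varphi(r')}=0$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\Lambda\subseteq U$ be nonempty and compact. Suppose each $q\in\Lambda$ has a certificate $\mu_q$ on $\T$ with $\spn_G(\mu_q)=V$. Let $\tilde\theta$ be the projection of $\theta$ onto $\Xi(\Lambda)^\perp$, let $\tilde G=(\nabla g,\tilde\theta)$, and let $\tilde V$ be the corresponding projection of $V$. Then there are $\eta>0$ and an open $U'\supseteq\Lambda$ such that $(Z,U')$ admits cuts, where $Z$ is the set of distributions having a certificate $\nu$ on $\T$ with
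\[
\int\tilde\theta\,d\nu=0\qquad\text{and}\qquad\dist(\tilde G,\tilde V)\le\eta\text{ on }\supp\nu.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vert}, $(0,\xi)\in V$ implies $\xi\in\Xi(\Lambda)$. Each $\mu_q$ is balanced, so $\int\tilde\theta\,d\mu_q=0$.

Let $W$ be the projection of $\tilde V$ onto the second factor. If $t'\in W$ and $(0,t')\perp\tilde V$, then $t'=0$. Hence there is a constant $c_0$ such that
\begin{equation}\label{eq:tprime}
t'\in W,\quad(x,t')\perp\tilde V\quad\Longrightarrow\quad\|t'\|\le c_0\|x\|.
\end{equation}

\emph{The cut.}
Let $t$ range over $[-R,R]^d$. Let $t'$ range over a cube in $W$, centered at the origin, of half-width greater than $c_0(\sqrt d+1)R$. Given $\eta$, define $B(t,t')_y$ to be the maximum of $-1$ and all values
\[
g_\alpha(t)+\ip{\tilde\theta_\alpha}{t'},\qquad\alpha\in\T,\quad y_\alpha=y,\quad\dist(\tilde G_\alpha,\tilde V)\le\eta.
\]
Given $\delta$, keep the constant $-1$ and finitely many of these planes, so as to approximate $B$ within $\delta/4$. Add $\delta/2$, and call the resulting polyhedral loss $A^0$.

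Evaluating at $(\Pi_Eu,0)$ along a minimizing sequence shows that $\risk{A^0}\le H+\delta/2$ on $U^*$. Integrating against the certificates that define $Z$ shows that $\risk{A^0}\ge H+\delta/4$ on $Z$.

To get an upper bound on all of $\simplex$, take $\hat L$ from (F1) with $\zeta=\delta/4$. Parametrize the domains of $A^0$ and $\hat L$ affinely by $[-1,1]^{2d}$ and $[-1,1]^d$. On $\Omega$, set
\[
A(\lambda,w,u)=\lambda A^0(w/\lambda)+(1-\lambda)\bigl(\hat L(u/(1-\lambda))+\tfrac34\delta\ones\bigr),
\]
extended by continuity. This loss is polyhedral, and its Bayes risk is $\min(\risk{A^0},\risk{\hat L}+3\delta/4)$. So Definition~\ref{def:cut}(i) holds. For $q\in U^*$, every minimizer has $\lambda=1$. It therefore remains to verify condition (ii) for $A^0$.

We claim that for some $m$, condition (ii) holds with $\eta=\epsilon=1/m$ and $U'=\{q\in U:\dist(q,\Lambda)<1/m\}$, for all $\delta\le1/m$. (A cut for one value of $\delta$ also serves for larger values.) Suppose instead that for each $m$ it fails, at a distribution $q_m$, a minimizer $(t_m,t'_m)$, and a point $u_m$. Then $\ip{q_m}{L(u_m)}\le H(q_m)+2/m$. Pass to a subsequence along which
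\[
q_m\to q\in\Lambda,\qquad(t_m,t'_m)\to(t,t'),\qquad\Pi_Eu_m\to u_\infty,\qquad A^0(t_m,t'_m)\to z,
\]
and along which $r=\psi(u_m)\notin\gamma(q_m)$ and some $r'\in\gamma(q_m)$ are fixed. By (F2), $(u_m)$ is minimizing for $q$, so $r,r'\in\gamma(q)$.

\emph{The cut agrees with $L$ along $\tilde V$.}
For $\alpha\in\supp\mu_q$, the definition of $A^0$ and the hypothesis of (ii) give, respectively,
\[
z_{y_\alpha}\ge g_\alpha(t)+\ip{\tilde\theta_\alpha}{t'}\qquad\text{and}\qquad z_{y_\alpha}\ge g_\alpha(u_\infty).
\]
Both right-hand sides integrate to $H(q)$ against $\mu_q$, while $\ip qz\le H(q)$. So both are equalities throughout $\supp\mu_q$. Subtracting them,
\begin{equation}\label{eq:perp}
(t-u_\infty,\ t')\perp\tilde V.
\end{equation}
By~\eqref{eq:tprime}, $t'_m$ is interior to its cube for large $m$.

\emph{A plane that violates the chart.}
Split $q_m$ at $(t_m,t'_m)$. Since $0\le L(u_m)\le A^0(t_m,t'_m)+\ones/m$ on $\supp q_m$, the constant $-1$ receives no mass for large $m$. We obtain a measure $\nu_m$ on planes attaining the maximum. Optimality of the interior point $t'_m$ gives $\int\tilde\theta\,d\nu_m\perp W$. There are finitely many types, so for large $m$ every $\tilde\theta$ within $1/m$ of $W$ lies in $W$. Hence $\int\tilde\theta\,d\nu_m=0$.

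As $\ip{q_m}{\ell(r)-\ell(r')}>0$, some $\alpha_m\in\supp\nu_m$ satisfies
\begin{equation}\label{eq:violate}
\ell(r)_{y_{\alpha_m}}-\ell(r')_{y_{\alpha_m}}>\ip{\tilde\theta_{\alpha_m}}{\varphi(r)-\varphi(r')}=\ip{\theta_{\alpha_m}}{\varphi(r)-\varphi(r')}.
\end{equation}
The equality holds because $\theta-\tilde\theta\in\Xi(\Lambda)$. Along a subsequence, $\alpha_m\to\alpha\in\T$ with constant label and type, and $\tilde G_\alpha\in\tilde V$. By~\eqref{eq:perp},
\[
\gap_\alpha(u_m)\le g_{\alpha_m}(t_m)+\ip{\tilde\theta_\alpha}{t'_m}+\frac2m-g_\alpha(\Pi_Eu_m)\ \longrightarrow\ \ip{\tilde G_\alpha}{(t-u_\infty,t')}=0.
\]
So~\eqref{eq:chart} applies to $\alpha$, contradicting~\eqref{eq:violate}.
\end{proof}

\subsection{Bounding the Number of Rounds}

\begin{lemma}\label{lem:rounds}
Let $Q''\subseteq Q$ be compact, with all points of rank $j$. Suppose a chart on $U$ gives each $q\in Q''$ a certificate of rank $j$ on $\T$. Suppose also that some probe $\rho'$ of dimension $O(d^2)$ has all its fibers through $Q''$ inside $U$. Then $Q''$ is $(d+1,O(d^3))$-clearable.
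\end{lemma}
\begin{proof}
Let $\C$ be the compact set of certificates on $\T$ of rank at most $j$ with marginal in $Q''$. All have rank exactly $j$. Consider pairs $(K,\pi)$, where $K\subseteq Q''$ is compact and $\pi$ is a probe having $\rho'$ as a block. Say that the pair has \emph{index} $i$ if
\[
\dim\bigl(\Xi(F)+\vrt(\mu)\bigr)\ge i
\]
whenever $\mu\in\C$, $p(\mu)\in K$, and $F$ is the fiber of $\pi$ through $p(\mu)$.

The pair $(Q'',\rho')$ has index $0$, and index $d+1$ forces $K=\emptyset$. It therefore suffices to raise the index by one in a single round, while adding $O(d^2)$ dimensions to the probe.

Let $(K,\pi)$ have index $i$. Call an open set $U'$ \emph{good} if some pair $(Z,U')$ admits cuts and
\[
\dim\bigl(\Xi(U')+\vrt(\nu)\bigr)\ge i+1\qquad\text{for all $\nu\in\C$ with }p(\nu)\in U'\setminus Z.
\]
Take the probes $\pi^m=(\pi,\sigma^m)$ of Lemma~\ref{lem:design} for $\T$ and $G=(\nabla g,\theta)$. We claim that for some $m$, every fiber of $\pi^m$ meeting $K$ lies in a good set.

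Otherwise, choose offending fibers $F_m$ and certificates $\mu_m\in\C$ with $p(\mu_m)\in F_m\cap K$. Obtain $\mu$, $\Lambda$, and $V$ from Lemma~\ref{lem:design}, and put $\Xi=\Xi(\Lambda)$. The set $\Lambda$ lies in the fiber $F\subseteq U$ of $\pi$ through $p(\mu)\in K$, so $\Xi\supseteq\Xi(F)$. Also $\vrt(\mu)\subseteq\vrt(\mu_q)$ for all $q\in\Lambda$, so $\Xi\supseteq\vrt(\mu)$ by Lemma~\ref{lem:vert}. Hence $\dim\Xi\ge i$.

Take $\eta$, $Z$, and $U'$ from Lemma~\ref{lem:cut}. Shrink $U'$ around $\Lambda$ until each $\gamma(q')$ with $q'\in U'$ lies in some $\gamma(q)$ with $q\in\Lambda$. Then $\Xi(U')\supseteq\Xi$. Next, delete from $U'$ the compact set of marginals of those $\nu\in\C$ with $C_\C\int\dist(G,V)^2d\nu\ge\eta^2$. By Lemma~\ref{lem:design}(c), $U'$ still contains $F_m$ for large $m$.

Now let $\nu\in\C$ have $p(\nu)\in U'$ and $\vrt(\nu)\subseteq\Xi$. Then $\tilde G$ is a linear function of $\nabla g$ on $\supp\nu$. Since $\nu$ is balanced, $\int\tilde\theta\,d\nu=0$. Since $\dist(\tilde G,\tilde V)\le\dist(G,V)$, Lemma~\ref{lem:sup} gives $\dist(\tilde G,\tilde V)\le\eta$ on $\supp\nu$. So $p(\nu)\in Z$. Equivalently, every $\nu\in\C$ with marginal in $U'\setminus Z$ has $\vrt(\nu)\not\subseteq\Xi$. Thus $U'$ is good, a contradiction which proves the claim.

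Fix $m$ as in the claim. Lemma~\ref{lem:cover} gives a colored cover of $\pi^m(K)$ by sets $X_a$, with good sets $U_a\supseteq(\pi^m)^{-1}(X_a)$ and associated sets $Z_a$. The set
\[
Z^*=\bigcup_a\bigl(Z_a\cap K\cap(\pi^m)^{-1}(X_a)\bigr)
\]
is $(\dim\pi^m+1)$-removable. Any $q\in K\setminus Z^*$ has $\pi^m(q)\in X_a$ for some $a$. Then $q\in U_a\setminus Z_a$, and the fiber of $\pi^m$ through $q$ lies in $U_a$. So $(K',\pi^m)$ has index $i+1$ for every compact $K'\subseteq K\setminus Z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clear}]
Let $Q$ be tame. Let $K\subseteq Q$ be compact with all ranks at least $j$, and let $Q'$ be the compact set of its points of rank $j$. By Lemmas~\ref{lem:chart} and~\ref{lem:cover}, $Q'$ is a union of sets to which Lemma~\ref{lem:rounds} applies, and whose images under a probe of dimension $O(d^2)$ are $O(d^2)$-colored. By Lemma~\ref{lem:compose}(b), $Q'$ is $(d+1,O(d^5))$-clearable.

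All ranks on $K\setminus Q'$ are at least $j+1$, and no rank exceeds $d$. Downward induction on $j$ with Lemma~\ref{lem:compose}(a) shows that $Q$ is $((d+1)^2,O(d^5))$-clearable. Lemma~\ref{lem:tame} completes the proof.
\end{proof}

\section{Conclusions}

Up to a fixed polynomial, the search for low-dimensional consistent convex surrogates can be confined to polyhedral ones. In particular, a family of discrete losses has convex surrogates of bounded dimension, or of dimension polylogarithmic in the number of labels, exactly when it has such polyhedral surrogates.

Three questions seem natural. The first is the true exponent; we do not know whether $d_{\rm poly}=O(d_{\rm cvx})$. The second is whether quantitative assumptions on $L$ would bound the number of pieces of $M$ and its regret constant. The third is whether Theorem~\ref{thm:main} extends to surrogates on proper convex subsets of $\reals^d$, where unbounded slopes at the boundary break our compactness arguments.

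\appendix

\section{Constructing Probes}\label{app:probes}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
(a) Induct on $T$, the case $T=0$ being immediate. Remove from $K$ the set $Z$ provided by the clearability of $Q$. For compact $K'\subseteq K\setminus Z$, apply the inductive hypothesis to $K'\cap Q\subseteq K'$.

(b) Induct on $T$ again. Let $Z^a\subseteq Q_a$ be the removable set provided for $Q_a$, with probe $\pi^a$. A compact subset $K$ of $\bigcup Q_a\setminus\bigcup Z^a$ is the union of the $(T-1,D)$-clearable sets $K\cap Q_a$. So it suffices to show that $\bigcup Z^a$ is $2c(k+D)$-removable.

Fix a color, and choose disjoint compact neighborhoods $X_a$ of the nonempty sets $\rho(Q_a)$ of that color. Define the losses $J^a$ of the $\pi^a$ on a common cube in $\reals^D$, and let $J^\rho$ be the loss of $\rho$. Put
\[
J(x,x')_y=B\,J^\rho(x)_y+\max_a\bigl(J^a(x')_y-B'\dist(x,X_a)^2\bigr).
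\]
Choose $B'$ so large that the maximum equals $J^a(x')_y$ whenever $x\in X_a$. The function $\|x\|^2-\dist(x,X_a)^2$ is a supremum of affine functions, so $J$ is strongly convex for large $B$. As $B\to\infty$, the $x$-block of its minimizer tends to $\rho(q)$ uniformly in $q$. For large $B$, the $x'$-block therefore equals $\pi^a(q)$ whenever $\rho(q)\in\rho(Q_a)$.

Let $\pi$ consist of $\rho$ and one such probe for each color. Its dimension is at most $k+c(k+D)$. The fiber of $\pi$ through a point of $Q_a$ lies in the fiber of $\pi^a$ through that point. Color each piece of $Z^a$ by the color of $Q_a$ together with its own color. This uses at most $cD$ colors. Two pieces of equal color have disjoint images under $\pi$: they are separated by $\rho$ if they come from different $a$, and by $\pi^a$ otherwise.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Given $m$, let $\tau=1/m^2$. Choose $R_m\ge m$ with $\min_{\|u\|\le R_m}\ip q{L(u)}\le H(q)+\tau$ on $\simplex$. Give each $\alpha\in\T$ the feature vector $G'_\alpha=(G_\alpha,0)\in\reals^{k+1}$. For each label $y$, adjoin to $\T$ an \emph{extra} element, with the convex function $g=L(\cdot)_y-1/m$ and feature vector $G'=(0,1)$.

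Let $B=\max\|G'\|^2$. Let $\sigma^m$ be the probe with loss
\[
J(u,P)_y=\max_{\alpha:\,y_\alpha=y}\bigl(g_\alpha(u)+\tau\ip{G'_\alpha}{PG'_\alpha}\bigr)+\tau\Bigl(\frac{\tr P}m-\log\det P+\frac{\|u\|^2}{R_m^2}\Bigr),
\]
where $\|u\|\le R_m$ and $P$ is symmetric with $(B+1)^{-1}I\preceq P\preceq mI$. Its dimension is $O(d^2)$.

Let $(u,P)=\sigma^m(q)$, and split $q$ at this point to get a measure $\nu_q$. Let $\chi$ be its mass on the extra elements, and put $\Phi=\int g\,d\nu_q$. Optimality of $P$ gives
\[
P=(\Sigma_{G'}(\nu_q)+I/m)^{-1}.
\]
So $\Sigma_{G'}(\nu_q)$ is constant on fibers, as is its last diagonal entry $\chi$. Also $\tr(P\Sigma_{G'}(\nu_q))\le k+1$. Optimality of $u$ gives $\Phi(u)\le\Phi(u')+\tau$ whenever $\|u'\|\le R_m$, and hence $\Phi(u)\le H(q)+2\tau-\chi/m$. Since $\nu_q$ is carried by elements attaining the maximum, every measure $\nu$ with marginal $q$ satisfies
\begin{equation}\label{eq:design}
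\int g(u)\,d\nu+\tau\tr(P\Sigma_{G'}(\nu))\ \le\ \Phi(u)+(k+1)\tau\ \le\ H(q)+(k+3)\tau-\frac\chi m.
\end{equation}

We apply~\eqref{eq:design} twice. First let $\nu$ be carried by the extra elements. Uniformly in $q$, we get
\begin{equation}\label{eq:design1}
\ip q{L(u)}\le H(q)+o(1),\qquad\Phi(u')\ge H(q)-o(1)\quad\text{for }\|u'\|\le R_m.
\end{equation}
Next let $\nu$ be a certificate for $q$ on $\T$, if one exists. Then $\chi\le(k+3)/m$ and $\tr(P\Sigma_{G'}(\nu))\le k+3$. The latter implies
\begin{equation}\label{eq:design2}
\Sigma_{G'}(\nu)\preceq(k+3)\bigl(\Sigma_{G'}(\nu_q)+I/m\bigr).
\end{equation}

Let $u_m$ and $\Sigma_m$ be the values of $u$ and $\Sigma_{G'}(\nu_q)$ on $F_m$. As $F_m$ contains $p(\mu_m)$, we have $\chi\to0$ on $F_m$. Pass to a subsequence along which $\mu_m$, $F_m$, and $\Sigma_m$ converge. The limit of $\Sigma_m$ vanishes outside its leading $k\times k$ block $\Sigma$. Let $V$ be the range of $\Sigma$.

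Part (a) follows from the continuity of $\rho$, and from~\eqref{eq:design1} and (F2) applied to $(u_m)$.

For (b), take $q_m\in F_m$ tending to $q$, and let $\mu_q$ be a limit point of the restrictions of $\nu_{q_m}$ to $\T$. It has marginal $q$, and $\Sigma_G(\mu_q)=\Sigma$. By~\eqref{eq:design1}, the affine function $\int g\,d\mu_q$ is at least $H(q)$ on all of $\reals^d$. It is therefore constant, and $\mu_q$ is a certificate.

For (c), take the trace of~\eqref{eq:design2} over $V^\perp\times\{0\}$.
\end{proof}

\section{Reduction to Tame Sets}\label{app:tame}

For $q\in\simplex$, consider the convex cone generated by the gradients of all planes with labels in $\supp q$. Let $E(q)$ be the largest subspace contained in this cone. It depends only on $\supp q$, and it grows with the support. A finitely supported balanced measure with marginal $q$ has all its gradients in $E(q)$. We need two further observations.

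First, each $q$ has a certificate with one plane per label in its support. Indeed, the conjugate of $\sum_yq_yL(\cdot)_y$ is the infimal convolution of the conjugates of the summands, and the infimum is attained~\cite[Theorem 16.4]{R70}. Evaluating at $0$ gives the certificate.

Second, for $q'$ in a neighborhood of $q$, the vectors $\Pi_{E(q)}u$ with $\ip{q'}{L(u)}\le H(q')+1$ are uniformly bounded. Indeed, $L(u)_y$ is then bounded for $y\in\supp q$, so $\ip{\nabla g_\alpha}u$ is bounded above for each plane with such a label. The vectors of a basis of $E(q)$, and their negatives, are nonnegative combinations of these gradients.

\begin{proof}[Proof of Lemma~\ref{lem:tame}]
Let $K$ be compact with $\dim E(q)\ge e$ on $K$. For each subspace $E$ of dimension $e$, put
\[
Q_E=\{q\in K:E(q)=E\},\qquad U_E=\{q\in\simplex:E(q)\supseteq E\}.
\]
Only finitely many $Q_E$ are nonempty. Each $U_E$ is open, and each $Q_E=\{q\in K:E(q)\subseteq E\}$ is compact.

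\emph{A separating probe.}
We claim that some probe $\rho$ of dimension $O(d^2)$ has, for every $E$, all its fibers through $Q_E$ inside $U_E$.

For each possible support, fix a finitely supported balanced measure on planes with those labels whose gradients span the corresponding $E(q)$. Such a measure is obtained by adding the representations of a basis and its negatives. Let $\T^0$ be the finite family of labeled linear functions $u\mapsto\ip{\nabla g_\alpha}u$ arising from these planes, together with the zero function for each label. Their labelwise maximum is a convex surrogate with Bayes risk zero, for which every balanced measure on $\T^0$ is a certificate. Take the probes $\pi^m$ of Lemma~\ref{lem:design} for this surrogate, with $G=\nabla g$ and a constant initial probe.

Suppose the claim fails for every $\pi^m$. Along a subsequence, we have a fixed $E$ and points $q_m\to q$ in $Q_E$ whose fibers $F_m$ are not inside $U_E$. Scale the fixed measure for $\supp q$ to have marginal at most $q/2$. For large $m$, complete it with zero functions to a certificate $\mu_m$ for $q_m$. Lemma~\ref{lem:design}(c) gives $V\supseteq E$, and part (b) gives $E(q')\supseteq V$ for all $q'\in\Lambda$. So $\Lambda\subseteq U_E$, and $F_m\subseteq U_E$ for large $m$. This contradiction proves the claim.

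\emph{Each $Q_E$ is tame.}
The compact set $\rho^{-1}(\rho(Q_E))$ lies in $U_E$. The second observation and compactness provide $U^*$ and $R$. Let $\Pl$ consist of the planes with gradient in $E$ that are nonnegative somewhere on the closed ball of radius $R$. These planes lie below $L$ on the ball of radius $R+1$, so their gradients are bounded and $\Pl$ is compact.

For $q\in Q_E$, take the certificate from the first observation and a minimizing sequence $(u_m)$. Each plane of the certificate has gradient in $E$, and has $\gap_\alpha(u_m)\to0$ by (F4). It is therefore nonnegative at any limit point of $\Pi_Eu_m$, and so it belongs to $\Pl$.

\emph{Conclusion.}
The images $\rho(Q_E)$ are pairwise disjoint, because $U_E$ misses $Q_{E'}$ when $E'\ne E$. By Lemma~\ref{lem:compose}(b), $\bigcup_EQ_E$ is $(T,O(D+d^2))$-clearable. On the rest of $K$ we have $\dim E(q)\ge e+1$. Downward induction on $e\le d$ with Lemma~\ref{lem:compose}(a) finishes the proof.
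\end{proof}

\end{document}
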